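# Optimal collaboration with exact gradients in personalized distributed least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaboration in personalized learning is usually justified as a way to average out gradient noise. We ask what peers are worth when there is no noise. For $N$ quadratic clients with independently rotated Hessians, general spectra and arbitrarily correlated optima, we determine the exact smallest error that any gradient method can reach after $T$ rounds in high dimension. It is attained by a method, `All-but-one`, in which each client restarts from a combination of the *other* clients' models.

When the clients share an optimum, the gradient similarity ratio $r$ of Philippenko et al. (2025) determines the minimax rate. Linear convergence is possible exactly when $r>-1+2/N$. The optimal factor per round is then $\frac{1-r}{(N-1)(1+r)}$, whatever the condition number, and one gradient per client and round suffices. On the same class, every method applied to an averaged loss can stall after its first round. Finally, evaluating all gradients at a common point, as `All-for-one` does, can cost a factor of order $N$, and never more.

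## 1 Introduction

In personalized distributed learning, each of $N\ge2$ clients wants a minimizer $\theta_i^\star\in\mathbb R^d$ of its own loss $R_i$, and may use the gradients of its peers. The `All-for-one` update [1, 2] is

$$\theta_i^t=\theta_i^{t-1}-\eta_i^t\sum_{k=1}^N\alpha_{ik}^t\,g_k^t(\theta_i^{t-1}),$$

where $g_k^t$ is a stochastic gradient of $R_k$. Philippenko, Le Bars, Scaman and Massoulié [1] build the weights from the positive part of the *similarity ratio*

$$r_{ik}(\theta)=1-\frac{\|\nabla R_k(\theta)-\nabla R_i(\theta)\|^2}{\|\nabla R_i(\theta)\|^2}.$$

They interpret the gain as variance reduction, and remark that collaboration would be pointless if full gradients were available.

That remark is correct in the worst case, because the peers could be copies of client $i$. The examples of [1] suggest a different regime: quadratic losses (their Property 1), Hessians conjugated by independent random rotations (their synthetic data, with a flat spectrum), and correlated optima (their Figure 1). With a non-flat spectrum, the directions that are hard for one client are typically not hard for the others. Averaging such Hessians can clearly improve conditioning. It is not clear how much can be gained in total, or whether averaging is the way to gain it. We therefore ask:

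> *What is the best personalized learning curve when all gradients are exact, and can it be reached by combining gradients taken at a common point?*

**Related works.** Analyses of personalized gradient averaging [1–5] obtain their speed-up from stochastic noise. Lower bounds for exact distributed optimization, such as [6], concern worst-case losses.

The closest optimality results belong to average-case analysis, where orthogonal polynomials give the best method for a *single* random quadratic [7, 8]. Applying that theory to the local or averaged loss is the natural benchmark here. Theorem 2 improves on both by an unbounded factor. Optimality among first-order methods is also known for estimation problems with one Gaussian design [9].

Our algorithm borrows two ideas from message passing: a node excludes its own message [10], and linear steps are made trace-free so that errors decorrelate [11–13]. For a shared optimum, the quantity we compute is a value of a noncommutative Christoffel function, an object studied in [14]. The lower bound uses a random-rotation reduction in the spirit of [15]. We know of no earlier determination of the optimal finite-round error with several clients, or of the cost of a common query point.

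**Contributions.**

- We give the exact optimal error and excess loss of every client after every round, with a lower bound for all adaptive randomized methods (Theorem 1).
- We deduce an addition law for learning curves when the optimum is shared, and the exact long-run gain when it is not (Corollaries 1 and 2).
- We identify the minimax rate for a given similarity ratio. It is attained with one gradient per client and round, and no method on an averaged loss attains it (Theorems 2 and 3).
- We show that the worst-case price of a common query point is $\Theta(N)$ (Theorem 4).

Section 2 gives the model and two lemmas. Section 3 presents the optimal method, and Section 4 treats the case of one gradient per round. Section 5 works out examples and Section 6 concludes. Proofs are in the supplementary material.

## 2 Mathematical background: a key orthogonality lemma

The losses are $R_k(\theta)=\frac12(\theta-\theta_k^\star)^\top A_k(\theta-\theta_k^\star)$.

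**Assumption 1 (Rotated Hessians).** $A_k=U_k^\top D_kU_k$, where the $U_k$ are independent Haar orthogonal matrices and the $D_k$ are deterministic and diagonal. As $d\to\infty$, the empirical law of the entries of $D_k$ converges to a compactly supported law $\nu_k\neq\delta_0$ on $[0,\infty)$. These entries lie in the support of $\nu_k$, and this support is infinite or contains $0$.

The last condition only excludes clients that can find $\theta_k^\star$ alone in finitely many steps.

**Assumption 2 (Correlated optima).** $\theta_k^\star=G\gamma_k$. Here $\gamma_1,\dots,\gamma_N$ are fixed nonzero vectors spanning a Euclidean space $\mathcal G$, and $G:\mathcal G\to\mathbb R^d$ has i.i.d. $\mathcal N(0,1/d)$ entries, independent of the Hessians.

We write $\Gamma_{kl}=\langle\gamma_k,\gamma_l\rangle$, which is the limit of $\langle\theta_k^\star,\theta_l^\star\rangle$. The optimum is *shared* if all $\gamma_k$ equal one unit vector $\gamma$.

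**Definition 1 (Methods).** In each of $T$ rounds, a *method* asks each client for its exact gradient at no more than $M$ points. It then outputs $\hat\theta_i$. Queries and output are arbitrary measurable functions of the answers from earlier rounds and of independent randomness.

The *error* is $\liminf_{d\to\infty}\mathbb E\|\hat\theta_i-\theta_i^\star\|^2$, with $N,M,T$ fixed. The *excess loss* is $\liminf_{d\to\infty}\mathbb E R_i(\hat\theta_i)$. We consider two subclasses:

- A *single-point* method queries all clients at one common point per round and sees all $N$ answers.
- An *averaged-loss* method sees only gradients of $\sum_kp_kR_k$, for a fixed probability vector $p$.

`All-for-one` for client $i$ is a single-point method, for any weights computed from the observed gradients and with any momentum.

**Local polynomials.** Let $n_k\in\{2,3,\dots,\infty\}$ be the size of the support of $\nu_k$. For $0\le j<n_k$, let $\pi_{k,j}$ be the orthogonal polynomial of degree $j$ for $\nu_k$. Its zeros are positive, so we normalize it by $\pi_{k,j}(0)=1$. Set

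$$c_{k,j}=\Big(\int\pi_{k,j}^2\,d\nu_k\Big)^{-1},\qquad e_k(T)=\Big(\sum_{j=0}^Tc_{k,j}\Big)^{-1}.$$

For $j\ge n_k$ we put $c_{k,j}=0$ and omit the corresponding terms from all sums. If $\nu_k$ has mean $m_k$ and variance $v_k$, then $\pi_{k,1}(x)=1-x/m_k$ and $c_{k,1}=m_k^2/v_k$.

Classically, $e_k(T)$ is the minimum of $\int q^2d\nu_k$ over polynomials of degree at most $T$ with $q(0)=1$. Thus $\Gamma_{kk}e_k(T)$ is the optimal learning curve of client $k$ working alone [7].

**The limit space.** We use the standard free product construction. A *word* is a possibly empty sequence of letters $w=(k_1,j_1)\cdots(k_p,j_p)$, with $k_s\ne k_{s+1}$ and $1\le j_s<n_{k_s}$. Put $c_w=\prod_sc_{k_s,j_s}$. Let $\mathcal H$ be the space of finite sums $\sum_w[w]g_w$ with $g_w\in\mathcal G$, equipped with

$$\langle[w]g,[w']g'\rangle=\mathbf 1_{w=w'}\,\langle g,g'\rangle/c_w .$$

We identify $g$ with $[\emptyset]g$. Let $\mathcal H_k$ be the span of the terms whose word starts with client $k$. Then $\mathcal H=\mathcal G\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_N$ is an orthogonal sum.

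Fix $k$. For a word $w$ not starting with $k$, identify $[w]g$ with $1\otimes[w]g$, and $[(k,j)w]g$ with $\pi_{k,j}\otimes[w]g$. This identifies $\mathcal H$ with the tensor product of the polynomials in $L^2(\nu_k)$ and $\mathcal H_k^\perp$. Let $\mathsf A_k$ be multiplication by $x$ on the first factor. For $h,h'\perp\mathcal H_k$, we get

$$\langle q(\mathsf A_k)h,\,q'(\mathsf A_k)h'\rangle=\langle h,h'\rangle\int qq'\,d\nu_k,\qquad \pi_{k,j}(\mathsf A_k)h\in\mathcal H_k\quad(j\ge1),\tag{1}$$

for any two polynomials $q,q'$. Finally, define a linear map $\Phi_d:\mathcal H\to\mathbb R^d$ by

$$\Phi_d([w]g)=\pi_{k_1,j_1}(A_{k_1})\cdots\pi_{k_p,j_p}(A_{k_p})\,Gg .$$

**Lemma 1 (Orthogonality).** We have $\Phi_d\mathsf A_k=A_k\Phi_d$. Moreover, $\langle\Phi_dh,\Phi_dh'\rangle\to\langle h,h'\rangle$ in $L^1$ for all $h,h'\in\mathcal H$.

By (1), if client $k$ applies $\pi_{k,j}$ with $j\ge1$ to an error orthogonal to $\mathcal H_k$, the new error lies in $\mathcal H_k$. Errors produced this way by different clients are orthogonal, so they average like independent noise.

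For lower bounds, define a *linear run* to be a run in $\mathcal H$ with two properties. Client $k$ answers a query $x$ with $\mathsf A_k(x-\gamma_k)$. Each query, and the output, lies in the span of the answers seen in earlier rounds.

**Lemma 2 (Reduction).** In each of the three classes of Definition 1, the error of any $T$-round method is at least $\inf\|h-\gamma_i\|^2$. The infimum is over outputs $h$ of $T$-round linear runs of that class. If $n_i=\infty$, the excess loss is likewise at least $\inf\frac12\langle h-\gamma_i,\mathsf A_i(h-\gamma_i)\rangle$.

## 3 Optimal collaboration and guarantees of convergence

**Definition 2 (Effective variances and collaboration weights).** Let $s_k(0)=\Gamma_{kk}$. For $t\ge1$, let

$$\frac1{\sigma_k^2(t)}=\sum_{j=1}^t\frac{c_{k,j}}{s_k(t-j)},\qquad s_k(t)=\min_{\alpha}\ \Big\|\gamma_k-\sum_{l\ne k}\alpha_l\gamma_l\Big\|^2+\sum_{l\ne k}\alpha_l^2\sigma_l^2(t).\tag{2}$$

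Denote the minimizer by $(\alpha_{kl}^t)_{l\neq k}$, and set

$$E_i(T)=\Big(\sum_{j=0}^T\frac{c_{i,j}}{s_i(T-j)}\Big)^{-1}.$$

All the quantities $\sigma_k^2(t)$, $s_k(t)$ and $E_i(T)$ are positive and finite. The weights solve a bias–variance trade-off, although no gradient is noisy.

**The `All-but-one` method.** Client $k$ holds a restart point $y_k^t$, with $y_k^0=0$, and sends a message $z_k^t$. From each restart point it launches the local sequence

$$x_k^{t,j}=\theta_k^\star+\pi_{k,j}(A_k)(y_k^t-\theta_k^\star),\qquad j\ge0.$$

This does not require knowing $\theta_k^\star$. The three-term recurrence of the $\pi_{k,j}$ makes $x_k^{t,j}$ a gradient step with momentum from $x_k^{t,j-1}$, and this step is taken in round $t+j$. At the end of round $t$, set

$$z_k^t=\sigma_k^2(t)\sum_{j=1}^t\frac{c_{k,j}}{s_k(t-j)}\,x_k^{t-j,j},\qquad y_k^t=\sum_{l\ne k}\alpha_{kl}^t\,z_l^t .\tag{3}$$

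The output is

$$\hat\theta_i=E_i(T)\sum_{j=0}^T\frac{c_{i,j}}{s_i(T-j)}\,x_i^{T-j,j}.$$

Round $t$ uses at most $t$ gradients per client. The *depth-$L$* version replaces $c_{k,j}$ by $0$ for $j>L$, and uses at most $L$.

**Theorem 1 (Optimal learning curve).** Let Assumptions 1 and 2 hold, and fix $i$ and $T$.

1. `All-but-one` has error $E_i(T)$. Its depth-$L$ version has the error given by the same formulas with truncated coefficients.
2. Every $T$-round method, for every $M$, has error at least $E_i(T)$.
3. If $n_i=\infty$, the optimal excess loss is $\big(\sum_{j=0}^T\tilde c_{i,j}/s_i(T-j)\big)^{-1}$, where $\tilde c_{i,j}$ is defined like $c_{i,j}$ for the measure $\frac x2\nu_i(dx)$. It is attained by changing only the output of `All-but-one`.

Since $c_{k,j}=1/e_k(j)-1/e_k(j-1)$, the optimal error depends on the spectra only through the curves that the clients would follow alone. With a shared optimum, this dependence becomes an addition law.

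**Corollary 1 (Shared optimum).** Suppose the optimum is shared. Then $E_i=E$ does not depend on $i$. Define the formal series

$$C(z)=(1-z)\sum_{T\ge0}\frac{z^T}{E(T)},\qquad C_k(z)=(1-z)\sum_{T\ge0}\frac{z^T}{e_k(T)}=\sum_{j\geq0} c_{k,j}z^j .$$

They satisfy

$$1-\frac1{C(z)}=\sum_{k=1}^N\Big(1-\frac1{C_k(z)}\Big).$$

Moreover, with the convention $1/\infty=0$,

$$E(T)^{1/T}\to z^\star:=\sup\Big\{z\in[0,1]:\sum_k\big(1-1/C_k(z)\big)<1\Big\}.$$

We have $z^\star<1$ if and only if $\sum_k\nu_k((0,\infty))>1$.

In particular, two clients whose local errors tend to zero, however slowly, converge linearly together.

**Corollary 2 (Distinct optima).** Let $s_i^\infty$ be the squared distance from $\gamma_i$ to the span of the other $\gamma_l$. For all $t\le T$,

$$s_i^\infty\,e_i(T)\le E_i(T)\le s_i(t)\,e_i(T-t).$$

Suppose also that $\Gamma$ is invertible, that no $\nu_k$ has an atom at $0$, and that $e_i(T+1)/e_i(T)\to1$. Then $E_i(T)\sim e_i(T)/(\Gamma^{-1})_{ii}$.

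In this case, collaboration divides the long-run error by exactly $\Gamma_{ii}(\Gamma^{-1})_{ii}$.

## 4 Application with one gradient per client

In this section the optimum is shared, and all $\nu_k$ have the same mean $m$ and variance $v$. By Lemma 1, the similarity ratio at initialization satisfies, for $k\ne i$,

$$r_{ik}(0)\to r=\frac{m^2-v}{m^2+v}\in(-1,1)$$

in probability. Put

$$a=\frac{m^2}v=\frac{1+r}{1-r},\qquad b=(N-1)a .$$

At depth one, (3) takes the simple form

$$y_k^t=\alpha^t\sum_{l\ne k}\Big(y_l^{t-1}-\frac1m\nabla R_l(y_l^{t-1})\Big),\qquad\alpha^t=\frac{a\,(1+\dots+b^{t-1})}{1+\dots+b^t}.\tag{4}$$

The step size is the inverse *mean* curvature. It can be far above the stability limit of local gradient descent.

**Theorem 2 (Minimax rate for a given similarity).** Fix $m,v>0$ and $T\ge1$. Consider all spectra with these two moments that satisfy Assumption 1.

1. For all of them, depth-one `All-but-one` has error
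$$E^\star(T)=\frac1{1+Na\,(1+b+\dots+b^{T-1})}.$$
2. For one of them, no method has smaller error.
3. For every probability vector $p$ and every $\epsilon>0$, there are such spectra for which every averaged-loss method with weights $p$ has error at least $E^\star(1)-\epsilon$.

Three observations follow.

- The minimax error decays linearly exactly when $b>1$, that is, when $r>-1+2/N$. The factor per round is $1/b=\frac{1-r}{(N-1)(1+r)}$.
- For two clients, the threshold is $r>0$, which is the collaboration threshold of [1]. For $N\geq3$, peers that this criterion rejects can still yield linear convergence.
- Conjugate gradients and the average-case optimal methods of [7, 8], run on an averaged loss, have no guarantee on this class beyond that of one step.

The rate $1/b$ does not rely on letting $d\to\infty$ before $T\to\infty$, nor on the randomness of the optimum.

**Theorem 3 (All times and all optima).** Suppose that $b>1$ and that the support of each $\nu_k$ is an interval. Run (4) with $\alpha^t=1/(N-1)$. For every $\rho>1/b$ there is a constant $K$, independent of $d$, such that, with probability tending to one over the Hessians,

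$$\max_k\|y_k^t-\theta^\star\|^2\le K\rho^t\|\theta^\star\|^2\qquad\text{for all }t\ge0\text{ and all common optima }\theta^\star\in\mathbb R^d .$$

Single-point methods are not covered by Theorem 2(3), since they see each gradient separately and can change their weights over time. They can also simulate any method with $M=1$ using $N$ times more rounds, by visiting its query points in turn. This factor cannot be improved.

**Theorem 4 (Price of a common point).** For every $N\ge8$ there is a law $\nu$ with three atoms such that, if all clients have spectrum $\nu$ and share their optimum:

1. a method with $M=1$ has error at most $2^{-t}$ after $2t$ rounds, for every $t$;
2. every single-point method has error at least $1/2$ after $\lfloor N/8\rfloor$ rounds.

## 5 Examples

**Uniform spectrum.** If $\nu_k$ is uniform on $[0,1]$, the Legendre polynomials give $c_{k,j}=2j+1$. A client alone has error $(T+1)^{-2}$. For two clients with a shared optimum, $z^\star$ solves $(1+z)/(1-z)^2=2$. Their optimal factor per round is $(5-\sqrt{17})/4\approx0.22$. Depth one already gives $1/3$.

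**Gaussian least squares.** A client with $a_kd$ isotropic Gaussian samples has a Marchenko–Pastur limit spectrum, for which $c_{k,j}=a_k^j$. Then $1-1/C_k(z)=a_kz$. With a shared optimum,

$$1/E(T)=\sum_{t\le T}(a_1+\dots+a_N)^t .$$

This is the curve of one client holding all the samples, so for this particular law averaging loses nothing. Two clients with $a_k=1$ improve from $1/(T+1)$ to $1/(2^{T+1}-1)$.

**Perturbed optima.** Take $\Gamma=\mathbf 1\mathbf 1^\top+\delta I$, which models the optima in Figure 1 of [1]. Assume common moments with $b>1$. Uniform weights in (2) give $\max_ks_k(t)\le2\delta+\max_ks_k(t-1)/b$. By Corollary 2, for all $t\le T$,

$$E_i(T)\le\Big((1+\delta)b^{-t}+\frac{2\delta b}{b-1}\Big)\,e_i(T-t).$$

The error falls linearly to the heterogeneity level, and the client keeps this advantage while it continues at its local rate.

## 6 Conclusion

For quadratic clients with independently rotated Hessians, collaboration reduces variance even when gradients are exact. The variance comes from the spread of each spectrum, and recursion (2) gives the optimal trade-off with heterogeneity. In general, reaching it requires clients to work at different points.

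**Limitations and open directions.** The results concern quadratic losses in high dimension, and the methods use $\Gamma$ and spectral moments as inputs. We report no experiments. Rounds count sequential gradient evaluations, so local steps are not free. The hard spectra in Theorems 2(3) and 4 have widely separated scales, and in Theorem 4 the separation is obtained by compactness. Two questions remain open: the optimal curve for a general known spectrum when $M=1$, and the optimal curve with gradient noise.

---

# Supplementary material

## A Proofs

### A.1 Proof of Lemma 1

The expansion of $x\pi_{k,j}(x)$ in the basis $(\pi_{k,j'})_{j'}$ holds on the support of $\nu_k$. This support contains the spectrum of $A_k$, so $\Phi_d\mathsf A_k=A_k\Phi_d$.

We use asymptotic freeness ([16], and [17] for orthogonal matrices) in the following form. If consecutive indices $k_s$ differ and the polynomials $q_s$ satisfy $\int q_s\,d\nu_{k_s}=0$, then, for $p\geq1$,

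$$\tfrac1d\operatorname{tr}\,q_1(A_{k_1})\cdots q_p(A_{k_p})\to0\quad\text{in probability.}$$

Let $\pi_w(A)$ be the matrix product in the definition of $\Phi_d$, and let $Y=\pi_w(A)^\top\pi_{w'}(A)$. If exactly one word is empty, or if the words start with different clients, then $\frac1d\operatorname{tr}Y\to0$.

If they start with $(k,j)$ and $(k,j')$, write the middle factor $\pi_{k,j}\pi_{k,j'}$ as $\mathbf 1_{j=j'}/c_{k,j}$ plus a centered polynomial. The centered part contributes $o(1)$. By induction, $\frac1d\operatorname{tr}Y\to\mathbf 1_{w=w'}/c_w$.

Given the Hessians, $\langle Gg,YGg'\rangle$ has mean $\langle g,g'\rangle\frac1d\operatorname{tr}Y$ and variance $O(\|Y\|^2/d)$. Since $\|Y\|$ is bounded, convergence in $L^1$ follows. ∎

### A.2 Proof of Lemma 2

Let $O$ be an independent Haar orthogonal matrix. Run the method on the losses $R_k(O\,\cdot)$ and multiply its output by $O$. The law of the instance is rotation invariant, so the error and excess loss are unchanged.

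Condition on the instance and on the method's own randomness. The run accesses $O$ only through products $Ox$, for queries, and $O^\top g$, for answers. Each $x$ or $g$ is determined by earlier products. Reveal these products one at a time, treating all queries of a round before its answers, and treating the output as a last query.

At each stage, $O$ is known on a subspace $F'$, whose image $F$ is the span of the actual queries and answers so far. By invariance of Haar measure and induction, the restriction $O:F'^\perp\to F^\perp$ is conditionally a uniform isometry.

Hence a new actual query is a vector of $F$ plus a multiple of a uniform unit vector of $F^\perp$. Generate this unit vector by projecting a fresh $\zeta\sim\mathcal N(0,I/d)$ onto $F^\perp$ and normalizing. The query then lies in $F+\mathbb R\zeta$. It follows that every query, and the output, lies in the span of the answers from earlier rounds and of at most $n=NMT+1$ Gaussian vectors independent of the instance.

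Enlarge $\mathcal G$ to $\mathcal G\oplus\mathbb R^n$, using these Gaussian vectors as additional columns of $G$. Let $\mathcal H^+$ be the corresponding limit space, to which Lemma 1 also applies. Since $\Phi_d\mathsf A_k=A_k\Phi_d$, the run is the image under $\Phi_d$ of a run in $\mathcal H^+$ with random coefficients. Its output $h^+$ lies in the fixed finite-dimensional space of words with $\sum_sj_s\le T$.

By Lemma 1, $\|\Phi_du\|^2=(1+o_{\mathbb P}(1))\|u\|^2$ uniformly on that space. If $n_i=\infty$, the form $\langle u,\mathsf A_iu\rangle$ is positive definite, so the same uniform approximation holds for it.

Finally, the orthogonal projection $\mathcal H^+\to\mathcal H$ commutes with every $\mathsf A_k$, fixes every $\gamma_k$, and kills $\mathbb R^n$. It maps the run to a linear run of the same class and increases neither quadratic form. Both bounds therefore hold up to a factor $1-o_{\mathbb P}(1)$. As the losses are nonnegative, they hold for the lower limit of the expectations. ∎

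### A.3 Proof of Theorem 1

**Upper bound.** The iterates are the images under $\Phi_d$ of the iterates of the same method run in $\mathcal H$, and we use the same notation for both. We claim that

$$y_k^t-\gamma_k\perp\mathcal H_k,\qquad\|y_k^t-\gamma_k\|^2=s_k(t).$$

This is clear for $t=0$. Suppose it holds before time $t$. By (1), the errors $x_k^{t-j,j}-\gamma_k$ with $j\ge1$ lie in $\mathcal H_k$, are pairwise orthogonal, and have squared norms $s_k(t-j)/c_{k,j}$.

The message $z_k^t$ is the inverse-variance average of these points. Hence $z_k^t-\gamma_k\in\mathcal H_k$, with squared norm $\sigma_k^2(t)$. Then

$$y_k^t-\gamma_k=\Big(\sum_{l\ne k}\alpha_{kl}^t\gamma_l-\gamma_k\Big)+\sum_{l\ne k}\alpha_{kl}^t(z_l^t-\gamma_l)$$

is an orthogonal sum, and (2) gives the claim at time $t$.

The output is the inverse-variance average that also includes $j=0$, so its squared error is $E_i(T)$. The argument is unchanged if all sums are restricted to $j\le L$. Lemma 1 now gives part 1.

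**Lower bound.** Define subspaces recursively by $\mathcal U_k^0=\{0\}$, $\mathcal W_k^t=\sum_{l\ne k}\mathcal U_l^t$, and

$$\mathcal U_k^t=\Big\{\sum_{j=1}^t\big[\lambda_j\gamma_k+\pi_{k,j}(\mathsf A_k)(w_j-\lambda_j\gamma_k)\big]:\ \lambda_j\in\mathbb R,\ w_j\in\mathcal W_k^{t-j}\Big\}.$$

By induction, these spaces increase with $t$, and they satisfy $\mathcal U_k^t\subset\mathbb R\gamma_k\oplus\mathcal H_k$ and $\mathcal W_k^t\perp\mathcal H_k$. Put $\mathcal S_t=\sum_l\mathcal U_l^t$. For each $k$, this equals $\mathcal W_k^t+\mathcal U_k^t$.

*Step 1: linear runs stay in $\mathcal S_t$.* For every $k$, we claim that

$$\mathcal S_t=\operatorname{span}\{\mathsf A_k^j\gamma_k:1\le j\le t\}+\sum_{j=0}^t\mathsf A_k^j\,\mathcal W_k^{t-j}.\tag{5}$$

For the inclusion $\subset$, expand $\pi_{k,j}$ in monomials. Then use $\pi_{k,j}(0)=1$ and the monotonicity of $\mathcal W_k^t$.

For the inclusion $\supset$, write $x^j=\sum_{j'\le j}\kappa_{j'}\pi_{k,j'}(x)$ on the support of $\nu_k$. By Assumption 1, this identity also holds at $x=0$. For $j\ge1$ we thus have $\sum_{j'}\kappa_{j'}=0$, so $x^j$ is a combination of the $1-\pi_{k,j'}$. This handles the first term of (5). The same expansion and monotonicity handle the second.

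By (5), $\mathsf A_k(\mathcal S_{t-1}+\mathbb R\gamma_k)\subset\mathcal S_t$. Hence all answers in the first $t$ rounds of a linear run belong to $\mathcal S_t$.

*Step 2: two inequalities.* We prove the following together by induction.

- **(a)** For $t\ge1$: if $\lambda\gamma_k+h\in\mathcal U_k^t$ with $h\in\mathcal H_k$, then $\|h\|^2\ge\lambda^2\sigma_k^2(t)$.
- **(b)** For $t\ge0$: if $w\in\mathcal W_k^t$ and $\lambda\in\mathbb R$, then $\|w-\lambda\gamma_k\|^2\ge\lambda^2s_k(t)$.

Statement (b) holds at $t=0$. Assume it before time $t$. In (a) we have $\lambda=\sum_j\lambda_j$. By (1) and Cauchy–Schwarz,

$$\|h\|^2=\sum_{j=1}^t\frac{\|w_j-\lambda_j\gamma_k\|^2}{c_{k,j}}\ge\sum_{j=1}^t\frac{\lambda_j^2\,s_k(t-j)}{c_{k,j}}\ge\lambda^2\sigma_k^2(t).\tag{6}$$

For (b) at time $t$, write $w=\sum_{l\ne k}(\beta_l\gamma_l+h_l)$, with summands in $\mathcal U_l^t$ and $h_l\in\mathcal H_l$. Orthogonality, (a) and (2) give

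$$\|w-\lambda\gamma_k\|^2\ge\Big\|\lambda\gamma_k-\sum_{l\ne k}\beta_l\gamma_l\Big\|^2+\sum_{l\ne k}\beta_l^2\sigma_l^2(t)\ge\lambda^2s_k(t).$$

*Step 3: the output.* Any $h\in\mathcal S_T=\mathcal W_i^T+\mathcal U_i^T$ satisfies

$$h-\gamma_i=\sum_{j=0}^T\pi_{i,j}(\mathsf A_i)(w_j-\lambda_j\gamma_i),\qquad\sum_{j=0}^T\lambda_j=1,\quad w_j\in\mathcal W_i^{T-j}.\tag{7}$$

The computation (6), now including $j=0$, gives $\|h-\gamma_i\|^2\ge E_i(T)$. Lemma 2 yields part 2.

**Excess loss.** Let $\tilde\pi_{i,j}$ be the orthogonal polynomials of $\frac x2\nu_i(dx)$, normalized to equal $1$ at $0$. Expanding the monomials of (5) in this basis gives a representation (7) with $\tilde\pi_{i,j}$ in place of $\pi_{i,j}$. By (1), (b) and Cauchy–Schwarz,

$$\tfrac12\langle h-\gamma_i,\mathsf A_i(h-\gamma_i)\rangle=\sum_{j=0}^T\frac{\|w_j-\lambda_j\gamma_i\|^2}{\tilde c_{i,j}}\ge\Big(\sum_{j=0}^T\frac{\tilde c_{i,j}}{s_i(T-j)}\Big)^{-1}.$$

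Equality holds for the average of the points $\gamma_i+\tilde\pi_{i,j}(\mathsf A_i)(y_i^{T-j}-\gamma_i)$ with weights proportional to $\tilde c_{i,j}/s_i(T-j)$. Each of these points is an affine combination of $x_i^{T-j,0},\dots,x_i^{T-j,j}$, which the method has computed. This proves part 3. ∎

### A.4 Proof of Corollaries 1 and 2

**Corollary 1.** Put $J_k(t)=\sigma_k^{-2}(t)$ and $J_k(0)=0$. For a shared optimum, (2) gives

$$\frac1{s_k(t)}=1+\sum_{l\ne k}J_l(t)=1+\sum_{l\ne k}\sum_{j=1}^t\frac{c_{l,j}}{s_l(t-j)},\qquad\frac1{E(t)}=1+\sum_lJ_l(t).\tag{8}$$

Let $\hat I$ and $\hat J_k$ be the generating series of $1/E$ and $J_k$. Then $\hat J_k=(C_k-1)(\hat I-\hat J_k)$, so $\hat J_k=(1-1/C_k)\hat I$. Substituting into $\hat I=(1-z)^{-1}+\sum_k\hat J_k$ gives the addition law.

Let $\Sigma(z)=\sum_k(1-1/C_k(z))$. This function is strictly increasing while all $C_k(z)$ are finite. If some $C_k(z)$ is infinite, then $\Sigma(z)>1$, because $N\ge2$ and every $c_{l,1}>0$.

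For $0<z<z^\star$, induction in (8) gives

$$\frac1{s_k(t)}\le\frac{z^{-t}}{(1-\Sigma(z))\,C_k(z)}.$$

Here we use $\sum_{l\ne k}(1-1/C_l)=\Sigma-1+1/C_k$ and $z^{-t}\ge1$.

For $z^\star<z\le1$, we have $\Sigma(z)>1$. Choose $L$ so that the degree-$L$ truncations $C_k^L$ satisfy $\sum_k(1-1/C_k^L(z))\ge1$. Choose $\epsilon>0$ so that $1/s_k(t)\ge\epsilon z^{-t}/C_k^L(z)$ for all $k$ and all $t<L$. By (8), this inequality propagates to all $t$.

Together with $s_k\le1$, these two bounds give $s_k(t)^{1/t}\to z^\star$. The same limit holds for $E$, because $1/s_1\le1/E\le1/s_1+1/s_2$.

By monotone convergence, $z^\star<1$ exactly when $\Sigma(1)>1$. It remains to check that $1/C_k(1)=\lim_Te_k(T)$ equals $\nu_k(\{0\})$. The constraint $q(0)=1$ gives the lower bound. The choice $q(x)=(1-x/\beta)^T$, with $\beta$ above the support, gives the upper bound. ∎

**Corollary 2.** Induction in (2) shows that $\sigma_k^2(t)$ and $s_k(t)$ are nonincreasing in $t$. Also $s_i(t)\ge s_i^\infty$, which gives the lower bound. Keeping only the terms $j\le T-t$ in $1/E_i(T)$ gives the upper bound.

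If no spectrum has an atom at $0$, then $\sigma_k^{-2}(t)\ge(1/e_k(t)-1)/\Gamma_{kk}\to\infty$. Hence $s_i(t)\to s_i^\infty=1/(\Gamma^{-1})_{ii}$. Divide the two bounds by $e_i(T)$, let $T\to\infty$, and then let $t\to\infty$. ∎

### A.5 Proof of Theorem 2

**Part 1.** At depth one, (8) reads $1/s(t)=1+b/s(t-1)$ with $s(0)=1$. Thus $1/s(t)=1+\dots+b^t$, and $1/E(T)=1+Na/s(T-1)$.

**Part 2.** The law $\frac1{1+a}\delta_0+\frac a{1+a}\delta_{m(1+a)/a}$ has mean $m$ and variance $v$. It has $c_j=0$ for $j\ge2$, so truncation at depth one changes nothing. Theorem 1(2) applies.

**Part 3.** For large $B$, give every client the spectrum

$$(1-B^{-3})\,\nu'_B+B^{-3}\,\mathrm{Unif}[0,B].$$

Here $\nu_B'$ is a two-point law as in part 2, adjusted so that the mixture has mean $m$ and variance $v$. The uniform part contributes $o(1)$ to the first two moments, so this adjustment is possible and the support of $\nu_B'$ stays bounded.

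The $j$-th moment $\mu_j$ of the mixture is $O(1)$ for $j\le3$. For $j\ge4$, it satisfies $\mu_j\sim B^{j-3}/(j+1)$.

Let $\mathsf S=\sum_kp_k\mathsf A_k$. By Lemma 2, the error is at least the squared distance from $\gamma$ to $\operatorname{span}(\mathsf S\gamma,\dots,\mathsf S^T\gamma)$.

By freeness, a mixed moment of order $j$ involving at least two clients is a fixed linear combination of products $\mu_{j_1}\cdots\mu_{j_u}$, with $u\ge2$, all $j_s\geq1$ and $\sum_sj_s=j$. Each such product is $O(B^{\max(j-4,0)})$. Therefore $\langle\gamma,\mathsf S^j\gamma\rangle=O(1)$ for $j\le3$, and

$$\langle\gamma,\mathsf S^j\gamma\rangle\sim B^{j-3}\,\frac{\sum_kp_k^j}{j+1}\qquad(j\ge4).$$

Set $f_j=B^{3/2-j}\mathsf S^j\gamma$ for $2\le j\le T$. Their inner products with $\gamma$ and $\mathsf S\gamma$ are $O(B^{-1/2})$. Their Gram matrix tends to $\big(\sum_k\int_0^1(p_kx)^{j+j'}dx\big)_{j,j'}$, which is positive definite. So the squared distance tends to

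$$\operatorname{dist}(\gamma,\mathbb R\mathsf S\gamma)^2=\frac{v\sum_kp_k^2}{m^2+v\sum_kp_k^2}\ge\frac1{1+Na}=E^\star(1).\qquad∎$$

### A.6 Proof of Theorem 3

Let $W=(\mathbf 1\mathbf 1^\top-I)/(N-1)$ act on the client index, and let $X=\operatorname{diag}(I-A_k/m)$. Each round multiplies the stacked errors by $WX$.

**The limit operator.** We use the decomposition behind Haagerup-type inequalities (see [18]). On the completion of $\mathcal H^N$, let $\mathsf X=\operatorname{diag}(I-\mathsf A_k/m)$. Let $\Pi$ project the $k$-th component onto $\mathcal H_k$, for each $k$. By (1), $(I-\Pi)\mathsf X(I-\Pi)=0$, and

$$\mathsf X=\ell+\Lambda+\ell^*,\qquad\ell=\Pi\mathsf X(I-\Pi),\quad\Lambda=\Pi\mathsf X\Pi,\quad\|\ell\|=a^{-1/2}.$$

The $\mathcal H_k$ are orthogonal and $W$ has zero diagonal. Hence $\Pi W\Pi=0$ and $\|W\Pi\|\le(N-1)^{-1/2}$. In particular, $\|W\ell\|=\|\ell^*W\|\le b^{-1/2}$.

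Expand $(W\mathsf X)^t$. A term vanishes whenever $\ell^*$ or $\Lambda$ is followed by $W\ell$ or $W\Lambda$. The $2t+1$ remaining terms have the form

$$(W\ell)^u(W\ell^*)^{t-u}\qquad\text{or}\qquad(W\ell)^u\,W\Lambda\,(W\ell^*)^{t-u-1}.$$

Since $(W\ell^*)^u=W(\ell^*W)^{u-1}\ell^*$ for $u\geq1$, we obtain

$$\|(W\mathsf X)^t\|\le K_0(2t+1)\,b^{-t/2},$$

with $K_0$ independent of $t$.

**Finite dimension.** Schultz [19] proves that the norm of any fixed polynomial in independent normalized GOE matrices converges almost surely to its norm at free semicircular variables. We transfer this to the $A_k$ by the coupling of [20].

Sort $D_k$, which does not change the law of $A_k$. Let $H_k$ be independent GOE matrices with the same ordered eigenvectors as the $A_k$. Let $f_k$ be the quantile function of $\nu_k$ composed with the semicircle distribution function.

The support of $\nu_k$ is an interval containing the entries of $D_k$. So $f_k$ is continuous, and the empirical quantiles of $D_k$ converge uniformly. With Wigner's theorem, this gives $\|A_k-f_k(H_k)\|\to0$ in probability. Approximating $f_k$ by polynomials, the norm of each fixed polynomial in the $A_k$ converges to its reduced free product norm, which is its operator norm on $\mathcal H$.

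Choose $t_0$ with $NK_0(2t_0+1)b^{-t_0/2}<\rho^{t_0/2}$. The norm of an $N\times N$ block matrix is at most $N$ times the largest norm of a block. Hence $\|(WX)^{t_0}\|\le\rho^{t_0/2}$ with probability tending to one. Since $\|WX\|$ is bounded, submultiplicativity gives the claim for all $t$. ∎

### A.7 Proof of Theorem 4

For $\mu\in(0,1)$, to be chosen below, take

$$\nu=\Big(1-\frac2N\Big)\delta_0+\frac7{4N}\,\delta_\mu+\frac1{4N}\,\delta_1 .$$

Then $A_k=P_k+\mu Q_k$, where $P_k$ and $Q_k$ are projections with orthogonal ranges.

**Part 1.** We have $(I-A_k)(I-A_k/\mu)=I-P_k-Q_k$. Two successive gradients therefore simulate one gradient of a client with Hessian $P_k+Q_k$. For such clients, $a=2/(N-2)$, so $b\ge2$ and $Na\ge2$. Theorem 2 gives error at most $1/(2^{t+1}-1)\le2^{-t}$ after $2t$ rounds.

**Part 2.** Identify $L^2(\nu)$ with the functions on three points of fixed masses. Then $\mathcal H$ does not depend on $\mu$, and neither does the span of the words with a given number of letters. Moreover, $\mathsf A_k=\mathsf P_k+\mu\mathsf Q_k$ for fixed projections $\mathsf P_k,\mathsf Q_k$.

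*Claim.* If $\mathsf E_k\ne I$ is a spectral projection of $\mathsf A_k$ for each $k$, then the subspaces $\mathsf E_k\mathcal H$ are linearly independent.

To prove it, write $h_k\in\mathsf E_k\mathcal H$ as a finite sum $\sum_wf_{k,w}(\mathsf A_k)[w]\gamma$, over words $w$ not starting with $k$. Each $f_{k,w}$ vanishes at some atom of $\nu$, so it is either zero or nonconstant.

Suppose the $h_k$ are not all zero. Choose $(k,w)$ with $f_{k,w}\ne0$ and with $w$ having as many letters as possible. Then $h_k$ has a nonzero component on some word $w'=(k,j)w$. For $l\ne k$, the vector $h_l$ can have a component on $w'$ only if $f_{l,w'}\ne0$, which maximality excludes. Thus $\sum_lh_l\ne0$, proving the claim.

Let $T=\lfloor N/8\rfloor$, and let $\mathcal H'$ be the finite-dimensional span of the words with at most $T$ letters. Consider a single-point linear run with queries $x_1,\dots,x_T$. Its output lies in $\sum_k\mathsf A_k\mathcal X$, where

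$$\mathcal X=\operatorname{span}(x_t-\gamma:t\le T)\subset\mathcal H',\qquad\dim\mathcal X\le T .$$

By Lemma 2, it suffices to find $\mu$ for which every such output $h$ satisfies $\|h-\gamma\|^2\ge1/2$.

Suppose there is none. Then there are $\mu_n\to0$, subspaces $\mathcal X_n\subset\mathcal H'$ of dimension at most $T$, and vectors

$$g_{k,n}=(\mathsf P_k+\mu_n\mathsf Q_k)\,u_{k,n},\qquad u_{k,n}\in\mathcal X_n,\qquad\Big\|\sum_kg_{k,n}-\gamma\Big\|^2<\frac12 .$$

The $g_{k,n}$ lie in a fixed finite-dimensional space, and their sum is bounded. The claim with $\mathsf E_k=\mathsf P_k+\mathsf Q_k$ shows that each of them is bounded. Passing to a subsequence, $g_{k,n}\to g_k$ for every $k$, and $\mathcal X_n$ converges to a subspace $\mathcal X$ of dimension at most $T$.

Let $S=\{k:\mathcal X\cap\ker\mathsf P_k\ne\{0\}\}$. The claim with $\mathsf E_k=I-\mathsf P_k$ gives $|S|\le T$.

For $k\notin S$, the map $\mathsf P_k$ is bounded below on $\mathcal X_n$, uniformly for large $n$. Since $\|\mathsf P_ku_{k,n}\|\le\|g_{k,n}\|$, the vectors $u_{k,n}$ are bounded. Hence $g_k\in\mathsf P_k\mathcal H$. We conclude that

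$$h:=\sum_kg_k\in\sum_{k=1}^N\mathsf P_k\mathcal H+\sum_{k\in S}\mathsf Q_k\mathcal H,\qquad\|h-\gamma\|^2\le\frac12 .$$

Now apply $\Phi_d$, for any fixed $\mu\in(0,1)$. The vector $\Phi_dh$ lies in the sum of the ranges of all the $P_k$ and of the $Q_k$ with $k\in S$. This subspace is independent of $\theta^\star$, and its dimension is at most $(\frac14+\frac7{32}+o(1))\,d$. By Lemma 1,

$$\|h-\gamma\|^2=\lim_{d\to\infty}\mathbb E\|\Phi_dh-\theta^\star\|^2\ge\frac{17}{32}>\frac12,$$

a contradiction. ∎
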